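# Intrinsic Locality and the Limits of Ansatz Design for Parameterized Quantum Circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Letcher, Woerner and Zoufal showed that the Pauli terms of an observable contribute separately to the loss and gradient variances, and that a well-chosen ansatz can keep the contribution of a global term large. We study how far this can be pushed when one ansatz must serve many terms. We work with product input states and their circuit class: two layers of single-qubit rotations, followed by arbitrary Clifford gates and Pauli rotations, with independent uniform angles. The *intrinsic locality* $\kappa$ of a set of Pauli strings is the smallest weight with which its commutation relations can be reproduced. We prove that in any such circuit on $n$ qubits, whatever its depth, the strings with variance at least $\delta$ have $\kappa=O(\log^2(2/\delta)\log^2 n)$. Conversely, with ancillas, any $M$ non-identity strings can all be given variance $\Omega(4^{-\kappa}/M^4)$. With polynomially many terms and ancillas, inverse quasi-polynomial variance is therefore attainable for every term exactly when $\kappa$ is polylogarithmic. For a typical sum of polynomially many random Pauli strings, every circuit in the class on polynomially many qubits gives inverse-polynomial variance to only $O(\log^4 n\log\log n)$ terms, even if it is designed with full knowledge of the observable.

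## 1 Introduction

Randomly initialized quantum circuits often have gradients too small to be measured [2], and global observables are one of the known causes [3]. Globality, however, depends on the basis. Letcher, Woerner and Zoufal [1] bound the variance of each Pauli term through its light-cones, without $t$-design assumptions. They point out that a CNOT layer can shrink the light-cone of $X^{\otimes n}$ to one qubit, and they suggest using this freedom to tailor ansätze to observables.

A single term can always be rescued in this way. But an optimizer that receives a signal from one term sees very little of the problem. We therefore ask which *sets* of terms can be rescued by one circuit.

The light-cone bounds leave a great deal of room. To have variance $\delta$, a term needs a small light-cone on only about a $\delta$ fraction of the Clifford points of parameter space, and different terms may use different points. One might therefore hope that a deep enough circuit could give any $M$ terms variance $1/\mathrm{poly}(M)$. This is indeed possible if a fixed non-Clifford unitary is allowed (Appendix D).

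We make two contributions, both for the circuit class of [1] with product inputs. First, we show that the terms with large variance must have the commutation relations of low-weight Pauli strings (Theorem 1). The bound does not depend on the number of gates, their connectivity or their generators. A construction with ancillas gives a converse (Theorem 2), so the commutation relations are essentially the only obstruction (Corollary 1).

Second, we exhibit observables for which ansatz design can achieve very little (Theorem 3 and Corollary 2). For a typical sum of polynomially many random Pauli strings, each circuit on polynomially many qubits gives inverse-polynomial variance to only polylogarithmically many terms. All but $o(n)$ terms have variance $2^{-\Omega(\sqrt n/\log^2 n)}$.

Section 2 fixes notation and reviews earlier work, Section 3 states the results, and Section 4 discusses what remains open. The proofs are in the appendices.

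## 2 Background

### 2.1 Variational Quantum Algorithms

A circuit $U(\theta)$, a state $\rho$ and an observable $H=\sum_P c_PP$, expanded in distinct Pauli strings, define the loss

$$\mathcal L(\theta)=\mathrm{Tr}\big(U(\theta)\rho U^\dagger(\theta)H\big)=\sum_Pc_P\,\mathcal L_P(\theta).$$

If the circuit uses ancillas, each $P$ acts as the identity on them. Logarithms are in base 2 unless indicated.

### 2.2 Barren Plateaus

A barren plateau is an exponential decay of the gradient variances with the number of qubits [2]. We study concentration term by term and state all rates explicitly. Our strongest rate is stretched-exponential, which is beyond the reach of polynomially many shots but weaker than a barren plateau in the strict sense.

### 2.3 Locality

The weight $|P|$ of a Pauli string is its number of non-identity factors. Conjugation by a Clifford gate can change weights drastically, but it preserves which pairs of strings commute. A notion of locality that survives ansatz design should therefore be built from commutation relations.

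### 2.4 Related Work

Cerezo et al. [3], Uvarov and Biamonte [4] and Napp [5] relate gradient variance to locality in architectures built from local 2-designs. The bounds of [1] remove the design assumption. In each case the bound depends on the circuit.

Lie-algebraic theories [6, 7], recently extended in [8], show that non-local observables can have large variance when aligned with the algebra of the circuit. The algebras generated by Pauli strings have been classified [9]. These variance formulas require the circuit to approximate a 2-design on its group, which a tailored ansatz need not do.

The closest results are those of Nemkov, Kiktenko and Fedorov [10] and Nemkov [11]. They show that a random Pauli observable has a barren plateau for any circuit *fixed in advance*. Holmes et al. [12] use the same order of quantifiers for learning random unitaries. In Theorem 3 the circuit is chosen *after* the observable. Its description may be much longer than that of the observable, so a union bound over circuits does not suffice.

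Xu et al. [13] study the largest possible value of $\sum_P\mathrm{Tr}(P\rho)^2$ as a parameter of the anticommutation graph. Such uncertainty relations hold for every ansatz, but they are always compatible with $M$ terms each having variance $1/M$. They also study the number of qubits needed to realize a graph, a question related to odd covers by bicliques [14]. Our parameter minimizes the weight instead.

## 3 Results

### 3.1 Main Theorem

We begin with the circuit class of [1] and the two notions needed to state the theorem.

**Definition 1 (Circuit class).** The class $\mathcal U_n$ consists of the $n$-qubit circuits made of Clifford gates and rotations $R_G(\theta)=e^{-i\theta G/2}$ about arbitrary Pauli strings $G$. The first two gates on each qubit must be single-qubit rotations about different axes. Each rotation has its own parameter, drawn independently and uniformly from $[-\pi,\pi]$. The number $m$ of parameters is unrestricted.

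We use the following facts from [1, Theorem 1 and Appendix A]. For $U\in\mathcal U_n$ and $P\neq I$, the function $\mathcal L_P$ and its partial derivatives have mean zero, and

$$\mathrm{Var}[\mathcal L]=\sum_Pc_P^2\,\mathrm{Var}[\mathcal L_P],\qquad \mathrm{Var}[\partial_k\mathcal L]=\sum_Pc_P^2\,\mathrm{Var}[\partial_k\mathcal L_P],\qquad \max_k\mathrm{Var}[\partial_k\mathcal L_P]=\mathrm{Var}[\mathcal L_P]. \tag{1}$$

Let $\mathcal D$ be uniform on $\{0,\pi/2\}^m$, and let $\Delta_P=|U^\dagger(\theta)PU(\theta)|$ be the light-cone at $\theta\sim\mathcal D$. For product states $\rho$,

$$\Omega(\rho)\,\mathbb E_{\mathcal D}\big[4^{-\Delta_P}\big]\le \mathrm{Var}[\mathcal L_P]\le \mathbb E_{\mathcal D}\big[2^{-\Delta_P}\big]. \tag{2}$$

We need the lower bound only for the zero state with initial layers $(R_Y,R_Z)$, where $\Omega(\rho)=1$. By (1), each of our bounds on $\mathrm{Var}[\mathcal L_P]$ is also a bound on the largest gradient variance of that term.

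**Definition 2 (Visible terms).** For a circuit $U$ and a state $\rho$, let $\mathcal V_\delta=\{P:\mathrm{Var}[\mathcal L_P]\ge\delta\}$.

**Definition 3 (Intrinsic locality).** An *encoding* of a set $\mathcal P$ of Pauli strings assigns to each $P\in\mathcal P$ a Pauli string $Q_P$, on a register of any size, such that $Q_P$ and $Q_{P'}$ commute if and only if $P$ and $P'$ do. The *intrinsic locality* $\kappa(\mathcal P)$ is the minimum of $\max_P|Q_P|$ over all encodings.

An encoding need not be injective or respect products, so commuting sets have $\kappa=0$. Products of at most $k$ Majorana operators on $n$ modes have $\kappa\le k\lceil\log_3(2n+1)\rceil$, by the ternary-tree encoding [15].

> **Theorem 1.** For every $U\in\mathcal U_n$, every product state $\rho$ and every $\delta\in(0,1]$,
> $$\kappa(\mathcal V_\delta)\le 200\,\log^2(2/\delta)\,\log^2(8n).$$

The circuit may make each visible term short at different parameter values. The theorem provides a single encoding in which all of them are short at once. Read in the other direction, it says that any nonempty set $\mathcal P$ contains a term with

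$$\mathrm{Var}[\mathcal L_P]\le 2\cdot 2^{-\sqrt{\kappa(\mathcal P)/200}\,/\log(8n)}.$$

The proof fixes one random Clifford point. We show that each visible term can be steered to low weight by changing only a few angles of this point. We then show that the effect of these changes on the commutation relations can be stored in a low-weight string on an auxiliary register.

Small intrinsic locality is also sufficient for large variance.

> **Theorem 2.** Let $\mathcal P$ be a set of $M\ge2$ non-identity Pauli strings on $n$ qubits, and let $\kappa=\kappa(\mathcal P)$. There is a circuit in $\mathcal U_{n+M(\kappa+4)}$ such that, with the zero input state,
> $$\mathrm{Var}[\mathcal L_P]\ge\frac{4^{-\kappa}}{256\,M^4}\qquad\text{for every }P\in\mathcal P.$$

For example, any polynomial number of commuting terms can be given inverse-polynomial variance simultaneously, however global they are. Together, the two theorems give a characterization.

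> **Corollary 1.** Let $\mathcal P_n$ be sets of $\mathrm{poly}(n)$ non-identity Pauli strings on $n$ qubits. The following are equivalent.
>
> 1. There are circuits in $\mathcal U_{\mathrm{poly}(n)}$ and product states for which every $P\in\mathcal P_n$ has $\mathrm{Var}[\mathcal L_P]\ge2^{-\mathrm{polylog}(n)}$.
> 2. $\kappa(\mathcal P_n)\le\mathrm{polylog}(n)$.

### 3.2 Random Observables

Few commutation patterns have a low-weight encoding. Among random Pauli strings, every moderately large subset therefore has large intrinsic locality, and Theorem 1 applies to whichever subset the designer favors.

> **Theorem 3.** Let $P_1,\dots,P_J$, with $J\ge2$, be independent uniformly random Pauli strings on $n$ qubits. With probability at least $1-2^{-n}-J^{-7}$, the following holds simultaneously for all $n'\ge n$, all $U\in\mathcal U_{n'}$, all product states, and all integers $M$ with $8\log J\le M\le n/\log J$. Fewer than $M$ indices $j$ satisfy
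> $$\mathrm{Var}[\mathcal L_{P_j}]\ge\delta_M,\qquad\text{where}\quad \log\frac2{\delta_M}=\frac{1}{60\log(8n')}\sqrt{\frac{M}{\log(2M)}}.$$

> **Corollary 2 (Limits of ansatz design).** Fix $c\ge1$ and let $n\le J\le n^c$. With probability $1-o(1)$ over the strings, every circuit in $\mathcal U_{n'}$ with $n\le n'\le n^c$, on every product state, has the following properties.
>
> 1. Only $O(\log^4n\log\log n)$ terms have variance at least $n^{-c}$.
> 2. All but $O(n/\log n)$ terms have variance $2^{-\Omega(\sqrt n/\log^2n)}$. If $H=\sum_jc_jP_j$ with $\sum_jc_j^2\le1$, deleting all these terms changes the loss, and each partial derivative, by $2^{-\Omega(\sqrt n/\log^2n)}$ in mean square.
>
> The implied constants depend only on $c$.

The total loss may still be free of barren plateaus, since by (1) one visible term with a non-negligible coefficient is enough. Its initial gradient is nevertheless almost that of a vanishing fraction of the terms.

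**Tightness.** Erdős and Pyber [16] proved that the edges of any graph on $M$ vertices can be partitioned into complete bipartite graphs, with each vertex in $O(M/\log M)$ of them. Use one qubit for each part, with $X$ on one side and $Z$ on the other. This shows that any $M$ strings have $\kappa=O(M/\log M)$. By Theorem 2, any $O(\log n\log\log n)$ non-identity terms can thus be given inverse-polynomial variance together. For random observables, the number of terms that can be rescued therefore lies between the orders $\log n\log\log n$ and $\log^4n\log\log n$.

## 4 Conclusion and Outlook

In the circuit class of [1], with product inputs and polynomially many ancillas, intrinsic locality decides whether a polynomial set of terms can be given inverse quasi-polynomial variance. For random observables, no amount of depth or tailoring gives inverse-polynomial variance to more than polylogarithmically many terms.

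We have not determined the exact rate. Theorem 1 is quadratic in $\log(1/\delta)$, whereas Theorem 2 is linear. A linear version of Theorem 1 would improve the exponent in Corollary 2 from $\sqrt n/\log^2n$ to $n/\mathrm{polylog}(n)$.

Our upper bounds concern uniform initialization and do not exclude terms becoming visible during training. They also do not cover shared parameters, entangled inputs, or circuits without the two initial layers. The Clifford assumption cannot be dropped (Appendix D).

## References

[1] A. Letcher, S. Woerner and C. Zoufal. Tight and efficient gradient bounds for parameterized quantum circuits. *Quantum* 8, 1484 (2024). arXiv:2309.12681.

[2] J. R. McClean, S. Boixo, V. N. Smelyanskiy, R. Babbush and H. Neven. Barren plateaus in quantum neural network training landscapes. *Nat. Commun.* 9, 4812 (2018).

[3] M. Cerezo, A. Sone, T. Volkoff, L. Cincio and P. J. Coles. Cost function dependent barren plateaus in shallow parametrized quantum circuits. *Nat. Commun.* 12, 1791 (2021).

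[4] A. V. Uvarov and J. D. Biamonte. On barren plateaus and cost function locality in variational quantum algorithms. *J. Phys. A* 54, 245301 (2021).

[5] J. Napp. Quantifying the barren plateau phenomenon for a model of unstructured variational ansätze. arXiv:2203.06174.

[6] M. Ragone et al. A Lie algebraic theory of barren plateaus for deep parameterized quantum circuits. *Nat. Commun.* 15, 7172 (2024).

[7] E. Fontana et al. Characterizing barren plateaus in quantum ansätze with the adjoint representation. *Nat. Commun.* 15, 7171 (2024).

[8] W. Xie, W. Szpankowski and A. Grama. Structure makes quantum circuits trainable. arXiv:2611.18378.

[9] G. Aguilar, S. Cichy, J. Eisert and L. Bittel. Full classification of Pauli Lie algebras. arXiv:2408.00081.

[10] N. A. Nemkov, E. O. Kiktenko and A. K. Fedorov. Barren plateaus swamped with traps. *Phys. Rev. A* 111, 012441 (2025).

[11] N. A. Nemkov. Statistical models of barren plateaus and anti-concentration of Pauli observables. arXiv:2505.08758.

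[12] Z. Holmes et al. Barren plateaus preclude learning scramblers. *Phys. Rev. Lett.* 126, 190501 (2021).

[13] Z.-P. Xu, J. Wang, Q. Ye, G. Koßmann, R. Schwonnek and A. Winter. Simultaneous variances of Pauli strings, weighted independence numbers, and a new kind of perfection of graphs. arXiv:2511.13531.

[14] C. Buchanan et al. Odd covers of graphs. arXiv:2202.09822.

[15] Z. Jiang, A. Kalev, W. Mruczkiewicz and H. Neven. Optimal fermion-to-qubit mapping via ternary trees with applications to reduced quantum states learning. *Quantum* 4, 276 (2020).

[16] P. Erdős and L. Pyber. Covering a graph by complete bipartite graphs. *Discrete Math.* 170, 249–251 (1997).

[17] E. Pyne and S. Vadhan. Deterministic approximation of random walks via queries in graphs of unbounded size. arXiv:2111.01997.

[18] C. Borell. Positivity improving operators and hypercontractivity. *Math. Z.* 180, 225–234 (1982).

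[19] I. Althöfer, G. Das, D. Dobkin, D. Joseph and J. Soares. On sparse spanners of weighted graphs. *Discrete Comput. Geom.* 9, 81–100 (1993).

## A Proof of Theorem 1

> **Theorem 1.** For every $U\in\mathcal U_n$, every product state $\rho$ and every $\delta\in(0,1]$, we have $\kappa(\mathcal V_\delta)\le200\log^2(2/\delta)\log^2(8n)$.

Three ingredients have classical antecedents. Part (A) bounds the number of promising states by reversibility, as is done for permutation branching programs [17]. The two-point inequality in Part (C) is a case of Borell's reverse hypercontractivity [18]. The rule in Part (D) is modeled on the greedy spanner construction [19]. We prove each in the form needed.

*Proof.* Identify Pauli strings, up to phase, with vectors in $V=\mathbb F_2^{2n}$. The symplectic form $\langle u,v\rangle$ equals $1$ exactly when the strings anticommute. Identities involving this form are over $\mathbb F_2$.

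**(A) Reduction to a random walk.** Moving all Clifford gates to the output gives $U=WR_{G_1}(\pm\theta_1)\cdots R_{G_m}(\pm\theta_m)$, with $W$ Clifford. Let $g_t\in V$ represent $G_t$, and define the involutions

$$T_tv=v+\langle v,g_t\rangle g_t .$$

At $\theta=\frac\pi2x$ with $x\in\{0,1\}^m$, the string $U^\dagger PU$ is the endpoint of the walk

$$v_0=W^\dagger PW,\qquad v_t=T_t^{x_t}v_{t-1}.$$

We call the $x_t$ *coins* and take them to be independent and uniform. Put

$$B=\{v:|v|\le\log(2/\delta)\},\qquad p=\delta/2,\qquad N=|B|/p .$$

Since $1\le|B|\le(4n)^{\log(2/\delta)}$,

$$1/p\le N,\qquad \log N\le\log(2/\delta)\log(8n). \tag{3}$$

Let $q_t(v)$ be the probability that the walk started from $v$ at time $t$ ends in $B$. Then

$$q_{t-1}(v)=\tfrac12\big(q_t(v)+q_t(T_tv)\big),\qquad\sum_vq_t(v)=|B|. \tag{4}$$

By (2), $\mathrm{Var}[\mathcal L_P]\le q_0(W^\dagger PW)+\delta/2$. Conjugation by $W$ therefore maps $\mathcal V_\delta$ into $F=\{u:q_0(u)\ge p\}$, and it suffices to encode $F$. By (4), $|F|\le N$.

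**(B) Paths and deviations.** A *path* on $[s,t]$ is a sequence $\gamma=(\gamma_s,\dots,\gamma_t)$ with $\gamma_i\in\{\gamma_{i-1},T_i\gamma_{i-1}\}$. Its *points* are the pairs $(i,\gamma_i)$. A point $(i,v)$ is *strong* if $q_i(v)>p/2$.

Write $a_i(\gamma)=\langle\gamma_{i-1},g_i\rangle$, and call the path *active* at step $i$ if $a_i(\gamma)=1$. Given the coins, the path *deviates* at step $i$ if $\gamma_i\ne T_i^{x_i}\gamma_{i-1}$. Let $z_i(\gamma)\in\{0,1\}$ indicate this event. A path can deviate only where it is active, and

$$\gamma_i=\gamma_{i-1}+\big(x_ia_i(\gamma)+z_i(\gamma)\big)g_i .$$

When we expand the symplectic product of two paths, the terms containing $x_i$ cancel:

$$\langle\gamma_i,\gamma'_i\rangle=\langle\gamma_{i-1},\gamma'_{i-1}\rangle+a_i(\gamma)z_i(\gamma')+z_i(\gamma)a_i(\gamma'). \tag{5}$$

A *trajectory* is a path on $[0,m]$ without deviations. Since the maps $T_t$ are bijections, each point lies on exactly one trajectory.

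**(C) Few deviations suffice.** Set $d=2\log N+3$. We show that, with probability at least $3/4$, every $u\in F$ starts a path on $[0,m]$ that has only strong points, ends in $B$, and deviates at most $d$ times.

Fix $u\in F$. Let $w_t(v)$ be the maximum of $3^{-\#\text{deviations}}$ over paths on $[0,t]$ from $u$ to $v$ with only strong points. Set $w_t(v)=0$ if there is no such path. Define

$$f_t(v)=\max\{q_t(v)-p/2,\,0\},\qquad\Psi_t=\sum_vw_t(v)f_t(v)^2 .$$

Then $\Psi_t$ depends only on $x_1,\dots,x_t$, and $\Psi_0\ge p^2/4$.

For $y,y'\ge0$, consider the harmonic mean

$$\mathrm{hm}(y,y')=\frac{2yy'}{y+y'}=\min_{0\le\lambda\le1}2\big(\lambda^2y+(1-\lambda)^2y'\big),$$

with $\mathrm{hm}(0,0)=0$. As a minimum of linear functions, it is superadditive. Fix $x_1,\dots,x_{t-1}$, and let $\Psi_t^0,\Psi_t^1$ be the values of $\Psi_t$ for $x_t=0,1$. We claim that

$$\mathrm{hm}(\Psi_t^0,\Psi_t^1)\ge\Psi_{t-1}. \tag{6}$$

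By superadditivity, it is enough to check this on each orbit of $T_t$. A fixed point contributes equally to all three sums. For an orbit $\{v,v'\}$ of size two, put $f=f_t(v)$, $f'=f_t(v')$ and

$$b=\max\{w_{t-1}(v),\,w_{t-1}(v')/3\},\qquad b'=\max\{w_{t-1}(v'),\,w_{t-1}(v)/3\}.$$

Because $f_t$ vanishes at points that are not strong, the orbit contributes $bf^2+b'f'^2$ to $\Psi_t^0$ and $b'f^2+bf'^2$ to $\Psi_t^1$. These numbers are $\mu\pm\eta$, where

$$\mu=\tfrac12(b+b')(f^2+f'^2),\qquad\eta=\tfrac12(b-b')(f^2-f'^2).$$

We have $b\le3b'$ and $b'\le3b$, so $|b-b'|\le(b+b')/2$. Together with $(f+f')^2\le2(f^2+f'^2)$, this gives $\eta^2\le\mu(b+b')(f-f')^2/4$. For $\mu>0$ it follows that

$$\mathrm{hm}(\mu+\eta,\mu-\eta)=\mu-\frac{\eta^2}\mu\ge(b+b')\Big(\frac{f+f'}2\Big)^2 .$$

For $\mu=0$, the left and right sides both vanish. By (4) and convexity, $f_{t-1}(v)=f_{t-1}(v')\le(f+f')/2$. Also $b+b'\ge w_{t-1}(v)+w_{t-1}(v')$. The right side is therefore at least the contribution of the orbit to $\Psi_{t-1}$, which proves (6).

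Inequality (6) shows that $\Psi_t$ stays positive and that $1/\Psi_t$ is a supermartingale. Hence $\mathbb E[1/\Psi_m]\le4/p^2$. By Markov's inequality, $\Psi_m\ge p^2/(16N)$ except with probability $1/(4N)$. Since $f_m\le1$ and $f_m$ vanishes outside $B$, we then have

$$\max_{v\in B}w_m(v)\ge\frac{p^2}{16N|B|}\ge\frac1{16N^3}.$$

The corresponding path has at most $\log_3(16N^3)\le d$ deviations. A union bound over $F$ completes this part.

**(D) Recorded steps.** Let $h=\lceil8\log N\rceil+30$. Given the coins, we classify the steps $t=1,\dots,m$, in order, as *idle*, *redundant* or *recorded*. A path is *compliant* if it deviates only at recorded steps. A *hit* of a path is a recorded step at which it is active. The rule for step $t$ is as follows.

1. It is idle if $\langle v,g_t\rangle=0$ for every strong point $(t-1,v)$.
2. Otherwise, it is redundant if, for some $s\le t-1$, there are compliant paths $\alpha,\beta$ on $[s,t-1]$, each with at most $h$ hits, such that $\alpha_s=\beta_s$ and $\alpha_{t-1}+\beta_{t-1}=g_t$. We call these paths *witnesses*.
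3. Otherwise, it is recorded.

The rule refers only to the classification of earlier steps. It has two useful properties.

*Invariance.* Whether a path is compliant depends only on the coins at steps that are not recorded. By induction on $t$, changing coins at recorded steps changes neither the classification nor the set of compliant paths. Thus $\{0,1\}^m$ is partitioned into subcubes. On each subcube the classification is constant, and the free coordinates are exactly the recorded steps.

*Uniqueness.* Two given points are joined by at most one compliant path with at most $h$ hits. Indeed, two distinct such paths $\alpha,\beta$ would merge at some step $t$, meaning that $\alpha_{t-1}\ne\beta_{t-1}$ and $\alpha_t=\beta_t$. This step must be recorded, since otherwise both paths would apply the same bijection. But merging forces $\alpha_{t-1}+\beta_{t-1}=g_t$. The paths truncated at time $t-1$ are then witnesses, so step $t$ cannot be recorded.

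**(E) Few hits.** We mark intervals on each trajectory $(v_t)$, called *spells*. A spell begins at the first strong point and continues as long as $q_t(v_t)>p/4$. After it ends, the next spell begins at the next strong point, and so on. Every strong point belongs to a spell. A recorded step $t$ *hits* a spell if the spell contains a point $(t-1,v)$ with $\langle v,g_t\rangle=1$. We show that, with probability at least $1/2$, no spell is hit more than $h$ times.

First we count spells. For fixed $v_0$, the process $q_t(v_t)$ is a nonnegative martingale by (4). By Doob's maximal inequality, a first spell occurs with probability at most $2q_0(v_0)/p$. Once a spell has ended, the martingale is at most $p/4$, so another begins with conditional probability at most $1/2$. The expected number of spells on all trajectories together is therefore at most

$$\sum_{v_0}\frac{4q_0(v_0)}p=4N .$$

Except with probability $1/4$, there are at most $16N$ spells.

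Suppose that there are at most $16N$ spells and that one is hit more than $h$ times. Let $t$ be the earliest step that is the $(h+1)$-th hit of some spell, and let $s$ be the first hit of that spell. Every recorded step hits a spell, because it is not idle. Hence at most $16Nh$ recorded steps precede $t$. The trajectory containing the spell, restricted to $[s-1,t-1]$, has no deviations and satisfies three conditions:

- It is compliant and has exactly $h$ hits.
- The steps $s$ and $t$ are among the first $17Nh$ recorded steps.
- Both of its endpoints have $q>p/4$.

Now fix a subcube from Part (D). By invariance, the set of paths satisfying these three conditions is determined by the subcube. There are at most $(17Nh)^2$ choices of $s$ and $t$. By (4), there are at most $4N$ choices for each endpoint, and by uniqueness the endpoints determine the path.

Each such path is free of deviations with probability $2^{-h}$ within the subcube, since this prescribes the coins at its $h$ hits. The event in question thus has probability at most

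$$(17Nh)^2(4N)^2\,2^{-h}\le4624\,N^4\,2^{-h/2}\le\frac{4624}{2^{15}}<\frac14 ,$$

where we used $h^2\le2^{h/2}$ for $h\ge30$. Averaging over subcubes and adding the two failure probabilities proves the claim.

**(F) The encoding.** The failure probabilities in Parts (C) and (E) sum to less than one. Fix coins for which both conclusions hold.

For a path $\gamma$ on $[0,t]$, define its *record* $r(\gamma)\in(\mathbb F_2^2)^m$, a Pauli string on $m$ auxiliary qubits. Its $i$-th coordinate is $(a_i(\gamma),z_i(\gamma))$ if $i\le t$ is recorded, and $(0,0)$ otherwise. The weight of $r(\gamma)$ is the number of hits of $\gamma$. The product $\langle r(\gamma),r(\gamma')\rangle$ is the sum of the increments in (5) over the recorded steps at which both paths are defined.

For each redundant step $t$, choose witnesses $\alpha,\beta$. Extend both back to time $0$ along the trajectory through their common starting point, and put

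$$\ell_t=r(\alpha)+r(\beta).$$

The extended paths are compliant. Their common extension cancels in the sum, so $|\ell_t|\le2h$.

Let $\gamma$ be any path on $[0,t']$ with $t'\ge t$. We have $a_t(\gamma)=\langle\alpha_{t-1}+\beta_{t-1},\gamma_{t-1}\rangle$. Sum (5) over the steps $i<t$, for both pairs $(\alpha,\gamma)$ and $(\beta,\gamma)$. The initial products cancel because $\alpha_0=\beta_0$, leaving

$$a_t(\gamma)=\langle\ell_t,r(\gamma)\rangle+\sum_{\substack{i<t\\ i\text{ not recorded}}}z_i(\gamma)\big(a_i(\alpha)+a_i(\beta)\big). \tag{7}$$

In particular, $a_t(\gamma)=\langle\ell_t,r(\gamma)\rangle$ whenever $\gamma$ is compliant. Applying this at an earlier redundant step $i$, to the compliant paths $\alpha$ and $\beta$, gives

$$a_i(\alpha)+a_i(\beta)=\langle\ell_i,\ell_t\rangle .$$

A path with only strong points is inactive at idle steps, so it does not deviate there. For such a path, (7) becomes

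$$a_t(\gamma)=\Big\langle\ell_t,\ r(\gamma)+\sum_{\substack{i<t\\ i\text{ redundant}}}z_i(\gamma)\ell_i\Big\rangle . \tag{8}$$

For a path on $[0,m]$ with only strong points, define

$$\Lambda(\gamma)=r(\gamma)+\sum_{t\text{ redundant}}z_t(\gamma)\ell_t .$$

Take two such paths, and use primes for quantities belonging to the second. With $i$ and $t$ ranging over redundant steps, and using $\langle\ell_t,\ell_t\rangle=0$,

$$\begin{aligned}
\langle\Lambda,\Lambda'\rangle&=\langle r,r'\rangle+\sum_tz_t\Big\langle\ell_t,\,r'+\sum_{i<t}z'_i\ell_i\Big\rangle+\sum_tz'_t\Big\langle\ell_t,\,r+\sum_{i<t}z_i\ell_i\Big\rangle\\
&=\langle r,r'\rangle+\sum_t(z_ta'_t+z'_ta_t)\\
&=\langle\gamma_0,\gamma'_0\rangle+\langle\gamma_m,\gamma'_m\rangle .
\end{aligned} \tag{9}$$

The second line uses (8). The third is (5) summed over all steps, where idle steps contribute nothing.

For $u\in F$, let $\gamma^u$ be the path from Part (C), and set

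$$Q_u=\gamma^u_m\otimes\Lambda(\gamma^u).$$

By (9), $\langle Q_u,Q_{u'}\rangle=\langle u,u'\rangle$, so this is an encoding of $F$.

**(G) Weight of the encoding.** The deviations cut the points of $\gamma^u$ into at most $d+1$ runs. Each run consists of consecutive strong points of one trajectory, so it lies within one spell. A hit of $\gamma^u$ at step $t$ also hits the spell containing $(t-1,\gamma^u_{t-1})$. Part (E) therefore gives $|r(\gamma^u)|\le(d+1)h$, and

$$|\Lambda(\gamma^u)|\le(d+1)h+2dh\le(6\log N+10)(8\log N+31).$$

Let $A=\log(2/\delta)\log(8n)$, so that $A\ge3$. Using (3) and $\gamma_m^u\in B$, we conclude that

$$|Q_u|\le A/3+(6A+10)(8A+31)\le200A^2 .\qquad\blacksquare$$

## B Proof of Theorem 2

> **Theorem 2.** For any set $\mathcal P$ of $M\ge2$ non-identity strings on $n$ qubits, with $\kappa=\kappa(\mathcal P)$, some circuit in $\mathcal U_{n+M(\kappa+4)}$ with zero input gives every $P\in\mathcal P$ variance at least $4^{-\kappa}/(256M^4)$.

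*Proof.* Write $\mathcal P=\{P_1,\dots,P_M\}$ and $s=\lceil\log M\rceil$. We first use rotations to attach tags that make the terms linearly independent, and then apply one Clifford gate.

**(A) Tagging the terms.** A uniformly random Pauli string anticommutes with each $P_j$ with probability $1/2$. Choosing greedily, we find strings $A_1,\dots,A_{s+1}$ such that every $P_j$ anticommutes with at least one of them.

Place an ancilla at each node of a complete binary tree of depth $s$, and give each $P_j$ its own leaf. This uses fewer than $4M$ ancillas. Let the observable meet rotations with the following generators, in this order:

1. $A_i\otimes X_{\mathrm{root}}$, for $i=1,\dots,s+1$.
2. $Z_vX_c$, for each node $v$ and each child $c$ of $v$, in order of increasing depth.
3. $A_i$, for $i=1,\dots,s+1$.

Fix $j$, and fix $i$ such that $A_i$ anticommutes with $P_j$. We prescribe some of the coins of the walk from Appendix A.

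In stage 1, set coin $i$ to one and the others to zero. Up to phase, this gives $P_jA_i\otimes X_{\mathrm{root}}$.

In stage 2, follow the branch to leaf $j$. At each depth, only the two edges below the current node $v$ are active. Set the coin of the edge to the desired child $c$ to one, and the other to zero. This replaces $X_v$ by $Y_vX_c$.

In stage 3, again set only coin $i$ to one. Since $A_i$ anticommutes with $P_jA_i$, this removes the factor $A_i$.

The result is $P_j\otimes S_j$, where $S_j$ has $X$ at leaf $j$ and $Y$ at all its ancestors. We prescribed $4s+2$ coins, so this outcome has probability at least

$$2^{-4s-2}\ge\frac1{64M^4}.$$

**(B) Changing basis.** The tags $S_j$ commute with one another, and each acts on a leaf untouched by the others. The strings $P_j\otimes S_j$ are therefore linearly independent over $\mathbb F_2$ and have the commutation relations of $\mathcal P$.

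Let $Q_1,\dots,Q_M$ be an optimal encoding. It involves at most $M\kappa$ qubits. Append to each $Q_j$ a factor $Z_j$ on a further qubit of its own. The strings $Q_j\otimes Z_j$ are also independent, have the same commutation relations, and have weight at most $\kappa+1$.

Both families fit on $n+M(\kappa+4)$ qubits. By Witt's theorem, a form-preserving linear bijection between subspaces of a symplectic space extends to a symplectic map of the whole space. Every such map is induced by a Clifford gate. Hence there is a Clifford gate $C$ with

$$C^\dagger(P_j\otimes S_j)C=\pm\,Q_j\otimes Z_j\qquad\text{for all }j.$$

Let the observable meet the three stages, then $C$, and finally the two initial layers. We choose the latter so that the input state meets $R_Y$ and then $R_Z$. They do not change weights, so $\Delta_{P_j}\le\kappa+1$ with probability at least $1/(64M^4)$. The lower bound in (2) gives the result. $\blacksquare$

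## C Proof of Theorem 3

> **Theorem 3.** For $J\ge2$ independent uniform strings on $n$ qubits, the following holds with probability at least $1-2^{-n}-J^{-7}$. For all $n'\ge n$, $U\in\mathcal U_{n'}$, product states and integers $M\in[8\log J,\,n/\log J]$, fewer than $M$ of the strings have variance at least $\delta_M$.

*Proof.* We may assume that the range of $M$ is nonempty.

**(A) Linear independence.** There are at most $J^{n/\log J}=2^n$ nonempty index sets of size at most $n/\log J$. The strings in a given set sum to zero in $\mathbb F_2^{2n}$ with probability $4^{-n}$. Except with probability $2^{-n}$, every family of at most $n/\log J$ of the strings is therefore linearly independent.

**(B) Counting commutation patterns.** Fix $M$ in the stated range, and put $k=M/(16\log(2M))$. An encoding of $M$ strings with weights at most $k$ involves at most $M^2$ qubits. On that register there are at most $(3M^2+1)^k\le(2M)^{2k}$ strings of weight at most $k$. The number of commutation patterns with such an encoding is thus at most

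$$(2M)^{2kM}=2^{M^2/8}.$$

Fix $M$ indices and one pattern, and reveal the strings one at a time. If the first $i-1$ are linearly independent, their symplectic products with the next string are independent fair bits. The probability that the strings are independent and have the given pattern is therefore at most $2^{-M(M-1)/2}$.

Since $M\ge8\log J\ge8$, the probability that some independent family of $M$ strings has $\kappa\le k$ is at most

$$J^M\,2^{M^2/8}\,2^{-M(M-1)/2}\le2^{-M^2/4+M/2}\le2^{-M^2/8}\le J^{-M}.$$

The sum over $M\ge8$ is at most $J^{-7}$. Combined with Part (A), this shows that with the stated probability every family of $M$ strings has $\kappa>M/(16\log(2M))$, for all $M$ in the range. This event does not refer to a circuit.

**(C) Applying Theorem 1.** Suppose that this event holds and that some circuit gives $M$ of the strings variance at least $\delta_M$. Then $\delta_M\le1$, and Theorem 1 bounds their intrinsic locality by

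$$200\log^2(2/\delta_M)\log^2(8n')=\frac{M}{18\log(2M)}.$$

This is a contradiction. $\blacksquare$

*Proof of Corollary 2.* For the first statement, take $M=\lceil C\log^4n\log\log n\rceil$. If $C$ is large enough in terms of $c$, then for large $n$ this value is in the allowed range and $\delta_M\le n^{-c}$.

For the second, take $M=\lfloor n/\log J\rfloor$. Then $M=\Theta(n/\log n)$ and $\delta_M=2^{-\Omega(\sqrt n/\log^2n)}$. On the event of Part (A), the strings are distinct and differ from the identity. The terms with variance below $\delta_M$ therefore contribute a function with mean zero. By (1), this function and each of its partial derivatives have mean square at most $\delta_M\sum_jc_j^2\le\delta_M$. $\blacksquare$

## D Justification of the Clifford Assumption

Requiring the fixed gates to be Clifford does not limit which unitaries a circuit can express [1]. It is nevertheless essential for Theorems 1 and 3.

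> **Proposition 1.** Let $P_1,\dots,P_M$ be non-identity Pauli strings on $n$ qubits. There is a fixed unitary $W$ on $n+\lceil\log M\rceil$ qubits such that the layers $(R_Y,R_Z)$ followed by $W$, applied to the zero state, give every $P_j$ variance at least $1/(32M^3)$.

*Proof.* Let $s=\lceil\log M\rceil$, and label the computational basis of $s$ ancillas by $a=1,\dots,2^s$. Choose Clifford gates with $C_a^\dagger P_aC_a=Z_1$ for $a\le M$, and set $C_a=I$ otherwise. For $W=\sum_aC_a\otimes|a\rangle\langle a|$,

$$W^\dagger(P_j\otimes I)W=\sum_aC_a^\dagger P_jC_a\otimes|a\rangle\langle a| .$$

The part of this operator whose first factor is $Z_1$ has the form $Z_1\otimes D$. Here $D$ is diagonal and its $j$-th entry is $1$. The Pauli terms of $Z_1\otimes D$ have weight at most $s+1$, and their squared coefficients sum to $2^{-s}\,\mathrm{Tr}D^2\ge2^{-s}$.

Apply (1) and (2) to the two-layer circuit, with $W^\dagger(P_j\otimes I)W$ as the observable. The variance is at least

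$$2^{-s}\,4^{-(s+1)}\ge\frac1{32M^3}.\qquad\blacksquare$$
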